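# How Fast Do Significant Improvements Compound? The Dynamic Frontier of Inference-Aware Policy Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference-aware policy optimization trades the size of a policy improvement against its significance on data from the incumbent policy. In practice, an accepted policy is deployed and generates the next dataset. We determine how many observations this repeated process needs to reach a target improvement when, with probability $1-\delta$, no deployed policy may be worse than the incumbent. For each instance and each convex set of feasible policies, the answer is $\theta^*\log(1/\delta)$, where $\theta^*$ is defined by a one-dimensional integral along a robust version of the improvement–significance frontier. Our upper and lower bounds match up to a universal constant whenever $\delta\le 1/\log\theta^*$. The upper bound holds even if each policy must improve on its predecessor, and uses $O(\log\theta^*)$ policy changes. Without constraints, the optimal policy can be reached as soon as any significant improvement is possible, even if the incumbent never assigns the optimal treatments. Finally, we give an algorithm that needs no predictions and loses only logarithmic factors and an unavoidable factor of the model dimension.

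## 1 Introduction

Organizations increasingly use learned policies to decide who receives which treatment, and many replace an incumbent policy only when data show the replacement to be better. Bastani, Bastani, and McLaughlin (2025) argued that the optimizer should anticipate this requirement. They computed the Pareto frontier between a policy's improvement and the expected $z$-score of its inverse propensity weighted (IPW) estimate. On this frontier, significance comes from staying near the *observational policy* that generated the data.

That frontier, however, describes a single change of policy. If a valuable treatment is assigned with probability $p$, the sample needed to justify its wide use can grow as $1/p$. Yet an accepted policy becomes the next observational policy, so the decision-maker's real concern is how far, and how quickly, a sequence of accepted changes can go. A small improvement may be valuable because it pays for trying unfamiliar treatments, whose data then support a larger one.

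We characterize the optimal speed of this process. Although the decision-maker controls the sampling of every unit and treatment, one scalar governs progress: *the total improvement delivered so far*. This scalar limits how much new information any safe procedure can have collected. A sequence of policies, each tested against its predecessor, attains the limit up to a constant.

### 1.1 Related Work

**One change of policy.** Besides Bastani et al. (2025), Swaminathan and Joachims (2015) and Chernozhukov et al. (2025) trade value against estimation error on a fixed dataset. Bastani, Bastani, and Chen (2026) compare the sample complexities of detecting an improvement, finding one, and finding the optimum. In our problem, each change also determines what data arrive next.

**Repeated improvement.** Monotone improvement is a long-standing goal in reinforcement learning (Kakade and Langford 2002). Thomas et al. (2015) and Jagerman et al. (2020) alternate high-confidence evaluation with deployment. Closest to our question, Kiyohara et al. (2025) use the margin earned by earlier deployments to explore unsupported actions, and study this approach empirically. We are not aware of an earlier instance-wise characterization of the time such a process requires.

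**Constrained exploration.** Conservative bandits allow a prescribed loss relative to a baseline, either cumulatively (Wu et al. 2016) or in each period (Moradipari et al. 2020). Their bounds depend on this allowance, which is zero here. The idea of paying for exploration with known gains comes from incentivized exploration (Kremer et al. 2014, Mansour et al. 2020) and fiduciary bandits (Bahar et al. 2020). Sellke and Slivkins (2023) give polynomially matching sample complexity bounds for incentivized exploration. Those constraints hold in expectation under a prior, whereas ours must hold with high probability in every environment.

### 1.2 Contributions

We define a dynamic frontier and prove that it determines the sample complexity of repeated improvement (Theorem 1). We then show how to approach it without knowing the outcome model (Theorem 2). The analysis has three main implications.

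- **Testing every change costs only a constant factor.** Our lower bound applies to procedures that merely stay above the original incumbent. Our upper bound uses a procedure whose value never decreases.
- **Overlap with the optimal policy is unnecessary.** Without constraints, the time needed to reach the optimum is bounded in terms of the best one-step $z$-score and the optimal improvement alone.
- **Some known gains must be held back.** Deploying all of them at once can end progress permanently.

The appendix contains the proofs.

## 2 General Framework

### 2.1 Problem Formulation

There are units $n\in[N]$ and treatments $t\in\{0,\dots,K\}$. For an array $f$, write $\langle f\rangle=\frac1N\sum_{n,t}f_{n,t}$. Operations and inequalities on arrays are entrywise, with $0/0=0$. The feasible policies form a closed convex set $\Pi\subseteq(\Delta^K)^N$, which may encode budget or capacity constraints. It contains the observational policy $\pi^o$, whose propensities may be zero.

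An *environment* gives each pair $(n,t)$ an outcome distribution with mean $\lambda_{n,t}\in[0,1]$ such that $\mathbb E e^{\alpha(Y-\lambda_{n,t})}\le e^{\alpha^2/2}$ for all real $\alpha$. This includes binary outcomes and unit-variance Gaussian outcomes. The improvement of $\pi$ is
$$\tau_\lambda(\pi)=\langle(\pi-\pi^o)\lambda\rangle .$$

In period $s=1,2,\dots$, a *procedure* chooses $\pi_s\in\Pi$ using past observations and private randomness. A unit is drawn uniformly, is treated according to $\pi_s$, and yields a fresh outcome. Set $\pi_0=\pi^o$.

**Definition 1.** A procedure is *$\delta$-safe* if, in every environment, with probability at least $1-\delta$ we have $\tau_\lambda(\pi_s)\ge0$ for all $s$. It is *$\delta$-monotone* if, in every environment, with probability at least $1-\delta$ we have $\tau_\lambda(\pi_s)\ge\tau_\lambda(\pi_{s-1})$ for all $s\ge1$.

Every $\delta$-monotone procedure is $\delta$-safe. Let $\mu$ denote the true mean, and write $\tau=\tau_\mu$ and $\tau_{\max}=\max_\Pi\tau$. We assume throughout that $1/4\le\mu\le3/4$. For our upper bounds, this can always be arranged by replacing $Y$ with $1/4+Y/2$. Given a target $G\in(0,\tau_{\max}]$, we want to minimize
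$$T_G=\inf\{s\ge0:\tau(\pi_{s+1})\ge G\}.$$

As in Bastani et al. (2025), we first let the optimizer know $\mu$. It still cannot simply deploy the optimal policy, because Definition 1 requires safety even if its beliefs are wrong. Section 5 removes this knowledge.

### 2.2 The Dynamic Frontier

For $\theta>0$ and $r\ge0$, define
$$\Lambda(\theta,r)=\big\{\lambda:\ 0\le\lambda\le1,\ \ \theta\langle\pi^o(\lambda-\mu)^2\rangle\le1,\ \ r\|\lambda-\mu\|_\infty\le1\big\},$$
$$F(\theta,r)=\max\big\{\tau(\pi):\ \pi\in\Pi,\ \ \tau_\lambda(\pi)\ge0\text{ for all }\lambda\in\Lambda(\theta,r)\big\}.\tag{1}$$

This convex program extends the one-step frontier. If we take $r=0$ and drop the range restriction on $\lambda$, its constraint becomes $\sqrt\theta\,\tau(\pi)\ge s(\pi)$, where
$$s^2(\pi)=\big\langle(\pi-\pi^o)^2/\pi^o\big\rangle$$
is the per-observation variance of the augmented IPW estimator under unit noise. For $\theta=m/z^2$, we obtain the best improvement with expected $z$-score at least $z$ on $m$ observations. The new parameter $r$ describes an evaluator who also knows every mean to within $1/r$.

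Now define, with $1/0=\infty$ and $\inf\emptyset=\infty$,
$$I(\theta)=\int_0^\infty\frac{\mathbb 1\{F(\theta,r)<G\}}{F(\theta,r)}\,dr,\qquad\theta^*(G)=\inf\{\theta>0:I(\theta)\le\theta\}.\tag{2}$$
We call $G\mapsto\theta^*(G)$ the *dynamic frontier*.

For intuition, measure time and cumulative improvement in units of $\log(1/\delta)$. We will show that a cumulative improvement of $r$ pays for accuracy of order $1/r$. Thus $r$ grows at rate $F(\theta,r)$, and $I(\theta)$ is the time it takes this rate to reach $G$. Equation (2) requires that time to fit within the horizon $\theta$.

**Theorem 1.** *There is a universal constant $C$ such that the following hold for all $N,K,\Pi,\pi^o,\mu,G$ and $\delta\in(0,1)$, with $\theta^*=\theta^*(G)$.*

*(a) With unit-variance Gaussian outcomes, every $\delta$-safe procedure satisfies*
$$\mathbb P_\mu\Big(T_G<\tfrac1{40}\,\theta^*\log\tfrac1\delta\Big)\le4\delta^{1/4}.$$

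*(b) If $\theta^*<\infty$, there is a $\delta$-monotone procedure that changes policy at most $4+\log_4\theta^*$ times and, in every environment with mean $\mu$, satisfies*
$$\mathbb P_\mu\Big(T_G\le C\,\theta^*\log\tfrac{\log\theta^*}{\delta}\Big)\ge1-\delta .$$

The two bounds have the same target $G$, which may equal $\tau_{\max}$. They match up to a universal constant when $\delta\le1/\log\theta^*$.

## 3 Single Treatment Setting

### 3.1 The Value of Repetition

We illustrate the theorem with $K=1$ and no constraints. A fraction $a$ of the units have treatment propensity $1/2$, with control and treated means $(1/4,3/4)$. The remaining units have propensity $p$ and means $(1/2,1/2+\Delta)$. Assume $0\le p\le a\le\Delta\le1/4$ and $a>0$. The first group offers a small improvement that is easy to establish, and the second a larger one with little data behind it.

**Proposition 1.** *In this example, let $a/2<G\le\tau_{\max}$ and let outcomes be unit-variance Gaussian.*

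*(a) We have $1/(a\Delta)\le\theta^*(G)\le29/(a\Delta)$.*

*(b) Suppose a $\delta$-safe procedure changes policy only once, after at most $\log(1/\delta)/(80p\Delta^2)$ periods. It reaches $G$ with probability at most $2\delta^{1/4}$.*

*(c) Let $p=0$, and let $\pi^\dagger$ treat exactly the first group. For a $\delta$-monotone procedure, the probability that it deploys $\pi^\dagger$ before treating any unit in the second group, and later changes policy again, is at most $\delta$.*

### 3.2 Discussion

**Overlap.** The cost of a single change diverges as $p\to0$, while the cost of repeated changes does not depend on $p$. Gains in the first group cover the possible harm of treating part of the second.

**Holding gains in reserve.** When $p=0$ and the observational dataset is unlimited, $\pi^\dagger$ maximizes the worst-case improvement. A pessimistic optimizer would therefore choose it. Part (c) shows that this choice forfeits the larger improvement permanently, since no known gain remains to offset the risk of the next change.

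## 4 Multiple Treatment Setting

We now return to the general setting, describe the two halves of Theorem 1, and derive its consequences.

### 4.1 Limits on the Rate of Improvement

Let $R_s=\sum_{j\le s}\max\{\tau(\pi_j),0\}$ and $\ell=\frac1{20}\log(1/\delta)$.

**Proposition 2.** *Consider a $\delta$-safe procedure and unit-variance Gaussian outcomes. For all $\theta,r>0$, the event*
$$E_r=\big\{\text{for some }0\le s\le\theta\ell,\ \ R_s\le r\ell\text{ and }\tau(\pi_{s+1})>F(\theta,r)\big\}$$
*satisfies $\mathbb P_\mu(E_r)\le2\delta^{1/4}$.*

To exceed $F(\theta,r)$, the procedure must rule out some alternative $\mu+u$. A policy $\pi$ collects information against this alternative at rate $\langle\pi u^2\rangle$. The key observation is that $u^2$ defines a second alternative, $\mu-u^2/(4\|u\|_\infty)$. A policy is harmless under the second alternative exactly when
$$\langle\pi u^2\rangle\le\langle\pi^ou^2\rangle+4\|u\|_\infty\tau(\pi).\tag{3}$$
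The second alternative is closer to $\mu$ in every coordinate, so it is at least as hard to rule out as the first. Hence the information a procedure can gain beyond that of $\pi^o$ is bounded by a multiple of the improvement it delivers.

### 4.2 Structure of Policies on the Dynamic Frontier

Define
$$H(\pi)=\big\langle(\pi-\pi^o)^2/(\pi+\pi^o)\big\rangle,$$
which is within a constant factor of the squared Hellinger distance between $\pi$ and $\pi^o$.

**Proposition 3.** *Let $\theta>\theta^*(G)$. There are policies $\pi^o=q_0,q_1,\dots,q_M\in\Pi$ and durations $\theta_0,\dots,\theta_{M-1}>0$ with the following properties.*

*(a) $\tau(q_M)=G$, $\ M\le3+\log_4\theta$, and $\sum_{k<M}\theta_k\le12\theta$.*

*(b) If $k<M$, $\ 0\le\lambda\le1$, and $\sum_{j\le k}\theta_j\langle q_j(\lambda-\mu)^2\rangle\le2^{-18}$, then $\tau_\lambda(q_{k+1})\ge\tau_\lambda(q_k)$.*

*(c) If $\theta G\ge1$, then $H(q_M)\le7\theta G^2$.*

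The construction solves (1) on a geometric grid of values of $r$. Each intermediate policy delivers at most half the improvement available at its stage. After the first step, it also includes geometrically decreasing amounts of all later solutions, so evidence about them accumulates before it is needed.

The next result turns property (b) into a test. It adapts the convex programming approach to testing of Goldenshluger et al. (2015).

**Proposition 4.** *Fix policies $\pi_1,\dots,\pi_m$, an array $w$, and $\beta>0$, and write $\|x\|^2=\sum_{s\le m}\langle\pi_sx^2\rangle$. Suppose $\langle w\lambda\rangle\ge0$ whenever $0\le\lambda\le1$ and $\|\lambda-\mu\|^2\le32\beta$. Then some test based on these $m$ periods passes with probability at most $e^{-\beta}$ whenever $\langle w\lambda\rangle<0$, and with probability at least $1-e^{-\beta}$ when $\lambda=\mu$.*

The procedure in Theorem 1(b) deploys $q_0,q_1,\dots$ in order. It tests each change on the pooled data and stops changing policy at the first failure.

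### 4.3 Statistical Power

Let $\xi_{n,t}=\mu_{n,t}-\sum_v\pi^o_{n,v}\mu_{n,v}$ and $\rho=\langle\pi^o\xi^2\rangle$. By Cauchy–Schwarz, $\rho$ is the maximum of $\tau^2(\pi)/s^2(\pi)$ over unconstrained policies. It is therefore the best squared $z$-score per observation, the analogue here of the power formula of Bastani et al. (2025). The next three results take $\Pi=(\Delta^K)^N$.

**Corollary 1.** *For every $G\in(0,\tau_{\max}]$,*
$$\frac1\rho\le\theta^*(G)\le\frac1{\rho\,\tau_{\max}}.$$

Thus the whole path to the optimal policy costs at most a factor of order $1/\tau_{\max}$ more than the first significant improvement. The propensities of the optimal treatments and the number of treatments do not otherwise enter. Proposition 1(a), with $p=0$, shows that the upper bound is tight up to a constant.

**Corollary 2.** *Let $\Theta=\sup_{0<g\le G}\min\{H(\pi)/g^2:\tau(\pi)=g\}$. Then*
$$\Theta/14\le\theta^*(G)\le6\,\Theta\log(e\Theta).$$

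Up to a logarithm, repetition changes the one-step frontier in two ways. The denominator $\pi^o$ in $s^2(\pi)$ becomes $\pi+\pi^o$, and the relevant point is the hardest level of improvement on the way to $G$. The resulting quantity is a Hellinger modulus of the kind studied by Donoho and Liu (1991).

**Corollary 3.** *Theorem 1(a) also holds for Bernoulli outcomes, with $2160$ in place of $40$. This remains true if safety is required only in Bernoulli environments.*

## 5 Integration into a Policy Learning Pipeline

The procedure of Theorem 1(b) is $\delta$-monotone even if it is built from an incorrect prediction of $\mu$, but it may then stop early. We now give a procedure that needs no prediction.

Suppose means are linear in known features $\phi_{n,t}\in\mathbb R^d$. Indicator features, with $d=N(K+1)$, impose no restriction. Let $\Sigma(\pi)=\frac1N\sum_{n,t}\pi_{n,t}\phi_{n,t}\phi_{n,t}^\top$. Given a budget $T$ and $\eta\in(0,1/2)$, set
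$$J=4+\lceil\log_4T\rceil,\qquad m=\lfloor T/J\rfloor,\qquad\kappa=\big\lceil8\log\big(N(K+1)J/\delta\big)\big\rceil,$$
and assume $m\ge\kappa$. Start with $\mathcal C_0=\{\lambda:0\le\lambda\le1\}$ and $\pi^{(0)}=\pi^o$. For $b=1,\dots,J$:

1. Let $S_b=\{\pi\in\Pi:\tau_\lambda(\pi)\ge0\text{ for all }\lambda\in\mathcal C_{b-1}\}$. Let $U_b$ be the span of the features sampled by policies in $S_b$.
2. Choose $c_b\in S_b$ to maximize the determinant of $\Sigma(c_b)$ restricted to $U_b$. Deploy $\pi^{(b)}=\pi^{(b-1)}+\frac\eta J(c_b-\pi^o)$ for $m$ periods.
3. For each $\phi_{n,t}\in U_b$, form the values $\phi_{n,t}^\top\Sigma(\pi^{(b)})^+\phi_sY_s$, where $(\phi_s,Y_s)$ are this round's observations and $+$ denotes the pseudoinverse. Take the median of the means of $\kappa$ blocks of size $\lfloor m/\kappa\rfloor$.
4. Place an interval of radius $4\sqrt{\kappa x_{n,t}/m}$ around each estimate, where $x_{n,t}=\phi_{n,t}^\top\Sigma(\pi^{(b)})^+\phi_{n,t}$. Intersect $\mathcal C_{b-1}$ with these intervals to obtain $\mathcal C_b$. If the result is empty, keep $\mathcal C_{b-1}$.

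Finally, let $\hat c\in\Pi$ maximize $\min_{\lambda\in\mathcal C_J}\tau_\lambda(\hat c)$, and deploy $\hat\pi=\pi^{(J)}+(1-\eta)(\hat c-\pi^o)$.

Step 2 is a D-optimal design (Kiefer and Wolfowitz 1960) restricted to safe policies, in the spirit of Zhu and Kveton (2022). Step 3 follows the robust IPW estimator of Camilleri et al. (2021).

**Theorem 2.** *This procedure is $\delta$-monotone over environments with linear means. There is a universal constant $C$ such that, if $\mu$ is linear and*
$$T\ge C\eta^{-3}\,d\,\kappa J^2\,\big(\theta^*(G)+1/G\big),$$
*then $\tau(\hat\pi)\ge(1-2\eta)G$ with probability at least $1-\delta$.*

The procedure knows neither $\mu$ nor $G$, and the factor $\kappa J^2$ is polylogarithmic. The factor $d$ cannot be removed.

**Proposition 5.** *Let $K\ge3$, $N=1$, $a\in(0,1/4)$, and $\delta\le1/4$. There are an observational policy and $K-1$ environments, each with $\theta^*(1/4)\le128/a$, with the following property. If a $\delta$-safe procedure has $\mathbb P(T_{1/8}\le T)\ge1/2$ in all of them, then $T\ge(K-1)/(4a)$.*

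## 6 Conclusion

We have characterized the sample complexity of repeated significant improvement at every instance. A one-step frontier may offer only small gains, but those gains determine how quickly further evidence can be collected. Without constraints, they suffice to reach the optimal policy.

Several questions remain. Our constants are large and unoptimized, and we do not know whether the $\log\log\theta^*$ term is necessary. Under general constraints, our lower bound is proved only for Gaussian outcomes. Extensions to unknown observational propensities and to treatments that affect future states are also open.

## Appendix: Proofs

### Preliminaries

The feasible set in (1) is compact and contains $\pi^o$, so the maximum is attained and $0\le F\le\tau_{\max}\le1/2$. The function $F$ is nondecreasing in both arguments, and $\Lambda(\theta,r)$ does not depend on $r$ for $r\le1$. Hence $I$ is nonincreasing, and $I(\theta)\le\theta$ for every $\theta>\theta^*$. Also, $\theta^*(G)$ is nondecreasing in $G$.

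**Lemma 1.** *For every $\Pi$, we have $\theta^*(G)\ge1/\rho\ge16$.*

*Proof.* Let $\theta<1/\rho$. For small $\epsilon>0$, the array $\lambda=\mu-(1+\epsilon)\xi$ lies in $\Lambda(\theta,1)$. Since $\mu-\xi$ does not depend on the treatment, $\tau_\lambda=-\epsilon\tau$. Thus $F(\theta,r)=0$ for $r\le1$, and $I(\theta)=\infty$. Finally, $\rho$ is an average of variances of variables in $[1/4,3/4]$, so $\rho\le1/16$. ∎

Fix $\theta$. Call an array $e$ *$r$-robust* if $\langle e\mu\rangle=1$ and $\langle e\lambda\rangle\ge0$ on $\Lambda(\theta,r)$. It is then $r'$-robust for every $r'\ge r$. For $h\ge0$ and $r>0$, let
$$D_r(h)=\Big\langle\frac{h^2}{\theta\pi^o+rh}\Big\rangle .$$
This function is convex in $h$, and $D_{r/4}\le4D_r$.

**Lemma 2.** *If $e$ is $r$-robust and $r\ge4$, then $D_r(|e|)\le1$.*

*Proof.* Let $D=D_r(|e|)$ and $u=e/(\theta\pi^o+r|e|)$. Then $|u|\le1/r\le1/4$, $\ \theta\langle\pi^ou^2\rangle\le D$, and $\langle eu\rangle=D$. If $D>1$, then $\lambda=\mu-u/\sqrt D$ lies in $\Lambda(\theta,r)$ and $\langle e\lambda\rangle=1-\sqrt D<0$, a contradiction. ∎

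### Proof of Proposition 2

Fix $x>F(\theta,r)$. It suffices to prove the bound with the condition $\tau(\pi_{s+1})\ge x$ in the event, and then let $x\downarrow F(\theta,r)$. We may assume that $\Pi_x=\{\pi\in\Pi:\tau(\pi)\ge x\}$ is nonempty.

By (1) and compactness, $\max_{\pi\in\Pi_x}\min_{\lambda\in\Lambda(\theta,r)}\tau_\lambda(\pi)<0$. Both sets are compact and convex, and $\tau_\lambda(\pi)$ is affine in each argument. The minimax theorem therefore gives a single $\lambda\in\Lambda(\theta,r)$ with $\tau_\lambda<0$ on all of $\Pi_x$. Put
$$u=\lambda-\mu\ne0,\qquad\lambda'=\mu-\frac{u^2}{4\|u\|_\infty}.$$
Then $0\le\lambda'\le1$ and $|\lambda'-\mu|\le|u|\le1$.

Let $X_s=\sum_{j\le s}\langle\pi_ju^2\rangle$. Let $\sigma$ be the first $s\ge0$ at which $\tau_\lambda(\pi_{s+1})<0$ or $\tau_{\lambda'}(\pi_{s+1})<0$. This is a stopping time for the filtration generated by the private randomness and the observations.

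On the event in question, $\sigma\le\theta\ell$ and $R_\sigma\le r\ell$. The policies $\pi_1,\dots,\pi_\sigma$ satisfy (3), so
$$X_\sigma\le\frac\sigma\theta+\frac4rR_\sigma\le5\ell .$$
The event is therefore contained in $A_\lambda\cup A_{\lambda'}$, where
$$A_\nu=\{\sigma\le\theta\ell,\ X_\sigma\le5\ell,\ \tau_\nu(\pi_{\sigma+1})<0\}.$$

Fix $\nu\in\{\lambda,\lambda'\}$. Safety gives $\mathbb P_\nu(A_\nu)\le\delta$. Let $L_s$ be the likelihood ratio of $\mathbb P_\mu$ to $\mathbb P_\nu$ after $s$ periods. Then
$$\mathbb E_\nu\big[(L_s/L_{s-1})^2\mid\text{past}\big]=\big\langle\pi_se^{(\mu-\nu)^2}\big\rangle\le1+2\langle\pi_su^2\rangle .$$
Hence $L_s^2e^{-2X_s}$ is a $\mathbb P_\nu$-supermartingale starting at one. By Cauchy–Schwarz and optional stopping at $\min\{\sigma,\lfloor\theta\ell\rfloor\}$,
$$\mathbb P_\mu(A_\nu)=\mathbb E_\nu[L_\sigma\mathbb 1_{A_\nu}]\le\sqrt{\delta e^{10\ell}}=\delta^{1/4}.$$
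Summing over the two values of $\nu$ completes the proof. ∎

### Proof of Theorem 1(a)

Fix $0<\theta<\theta^*$, so that $I(\theta)>\theta$. By truncation, choose a function $\psi\ge0$ that is at most the integrand in (2) and satisfies $\theta\le\int\psi<\infty$.

Suppose $T_G\le\theta\ell/2$. Consider any $r>0$ such that $F(\theta,r)<G$ and $E_r$ does not occur. Then $R_{T_G}>r\ell$, so $R_{s-1}\le r\ell<R_s$ for some $s\le T_G$. Since $E_r$ does not occur, $0<\tau(\pi_s)\le F(\theta,r)$.

For a given $s$, these values of $r$ lie in an interval of length $\tau(\pi_s)/\ell$, and they satisfy $\psi(r)\le1/\tau(\pi_s)$. Therefore
$$\int\psi(r)\mathbb 1_{E_r^c}\,dr\le\frac{T_G}\ell\le\frac\theta2,\qquad\text{so}\qquad\int\psi(r)\mathbb 1_{E_r}\,dr\ge\frac12\int\psi .$$
By Proposition 2, the expectation of $\int\psi(r)\mathbb 1_{E_r}dr$ is at most $2\delta^{1/4}\int\psi$. Markov's inequality gives $\mathbb P_\mu(T_G\le\theta\ell/2)\le4\delta^{1/4}$. Now let $\theta\uparrow\theta^*$. ∎

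### Proof of Proposition 3

*Construction.* For $k\ge1$, let $r_k=4^{k-2}$ and $g_k=F(\theta,r_k)$. Since $I(\theta)<\infty$, we have $g_1>0$, and $M=\min\{k:g_k\ge G\}$ is finite.

Write a maximizer of (1) at $r_k$ as $\pi^o+g_ke_k$. Then $e_k$ is $r_k$-robust, and $\pi^o+ge_k\in\Pi$ for $0\le g\le g_k$. The programs for $k=1$ and $k=2$ coincide, so we take $e_1=e_2$, and either $M=1$ or $M\ge3$.

Let $\omega_1=0$, $\omega_2=1/32$, and $\omega_k=1/8$ for $k\ge3$. Set $f_M=e_M$, $h_M=|e_M|$, and $\gamma_M=G$. For $1\le k<M$, define recursively
$$f_k=(1-\omega_k)e_k+\omega_kf_{k+1},\qquad h_k=(1-\omega_k)|e_k|+\omega_kh_{k+1},\qquad\gamma_k=\tfrac12\min\{g_k,\gamma_{k+1}\}.$$
Let $\theta_0=\theta$. For $1\le k\le M$, let $q_k=\pi^o+\gamma_kf_k$ and $\theta_k=r_k/\gamma_k$. Note that $\langle f_k\mu\rangle=1$ and $|f_k|\le h_k$.

Clearly $q_M\in\Pi$. For $1\le k<M$ and $j\ge k$, the array $\pi^o+2\gamma_ke_j$ lies in $\Pi$. It is therefore nonnegative, which implies $\pi^o+\gamma_ke_j\ge\gamma_k|e_j|$. Averaging with the weights that define $f_k$ gives
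$$q_k\in\Pi,\qquad\theta_kq_k\ge r_kh_k\qquad(1\le k<M).\tag{4}$$

*Part (a).* We have $\tau(q_M)=G$. If $M=1$, the other claims are immediate. Otherwise, for $k<M$ we have $F(\theta,r)\le g_k<G$ on $(r_k/4,r_k]$. Hence
$$\sum_{k=1}^{M-1}\frac{r_k}{g_k}\le\frac43I(\theta)\le\frac43\theta,\qquad\theta_M=\frac{r_M}G\le\frac{4r_{M-1}}{g_{M-1}}\le\frac{16}3\theta.\tag{5}$$
Since $G\le1/2$, we get $r_M\le3\theta$, so $M\le3+\log_4\theta$. Next, $\theta_k\le2r_k/g_k+\theta_{k+1}/2$ for $1\le k<M$. Summing and rearranging gives
$$\sum_{k=1}^{M-1}\theta_k\le4\sum_{k=1}^{M-1}\frac{r_k}{g_k}+\theta_M\le11\theta .$$

*Part (b).* Let $u=\lambda-\mu$. If $k=0$, then $\lambda\in\Lambda(\theta,r_1)$ and $q_1-q_0=\gamma_1e_1$, so the claim follows from robustness. Now let $1\le k<M$.

We first show that $D_{r_k}(h_k)\le16$. Lemma 2 gives $D_{r_M}(h_M)\le1$. For $3\le j<M$, Lemma 2 and convexity give
$$D_{r_j}(h_j)\le\tfrac78+\tfrac12D_{r_{j+1}}(h_{j+1}).$$
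By backward induction, $D_{r_j}(h_j)\le2$ for $j\ge3$. Since $e_2$ is $4$-robust, $D_4(h_1)\le1$ and $D_4(h_2)\le2$. Thus $D_{r_1}(h_1)\le16$ and $D_{r_2}(h_2)\le8$.

By Cauchy–Schwarz, (4), and the hypothesis on $\lambda$,
$$\langle h_k|u|\rangle^2\le D_{r_k}(h_k)\,\big\langle(\theta\pi^o+r_kh_k)u^2\big\rangle\le16\cdot2^{-18}.$$
Hence $|\langle f_ku\rangle|\le\langle h_k|u|\rangle\le1/128$.

We next show that $|\langle f_{k+1}u\rangle|\le1/4$. For $k\ge2$, this follows from $h_{k+1}\le32h_k$. For $k=1$, observe that $\mu\pm u/r_j\in\Lambda(\theta,r_j)$ for $j\ge3$, so $|\langle e_ju\rangle|\le r_j$. Backward induction gives $|\langle f_ju\rangle|\le\frac74r_j$ for $j\ge3$, and in particular $|\langle f_3u\rangle|\le7$. Since $|e_2|=h_1$,
$$|\langle f_2u\rangle|\le\tfrac1{128}+\tfrac7{32}\le\tfrac14 .$$

Finally, $\gamma_{k+1}\ge2\gamma_k$, so
$$\tau_\lambda(q_{k+1})-\tau_\lambda(q_k)=\gamma_{k+1}\big(1+\langle f_{k+1}u\rangle\big)-\gamma_k\big(1+\langle f_ku\rangle\big)\ge\tfrac34\gamma_{k+1}-\tfrac54\gamma_k>0 .$$

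*Part (c).* Let $r=\max\{4,r_M\}$. Then $r\le6\theta G$, by $\theta G\ge1$ if $M=1$ and by (5) otherwise. Therefore
$$\theta\pi^o+r|e_M|\le\theta\pi^o+6\theta|q_M-\pi^o|\le7\theta(q_M+\pi^o).$$
Lemma 2 gives $H(q_M)\le7\theta G^2D_r(|e_M|)\le7\theta G^2$. ∎

### Proof of Proposition 4

Let $\mathcal N$ be the closure of the convex set $\{\lambda:0\le\lambda\le1,\ \langle w\lambda\rangle<0\}$. If it is empty, the test always passes. Otherwise, let $\lambda^*$ minimize $\|\lambda-\mu\|$ over $\mathcal N$. Put $u=\mu-\lambda^*$ and $V=\|u\|^2\ge32\beta$. Let $i_s$ be the unit–treatment pair in period $s$. The test passes if
$$Z=\sum_{s\le m}u_{i_s}(Y_s-\lambda^*_{i_s})\ge V/2 .$$

We have $\mathbb E_\lambda Z=\sum_s\langle\pi_su(\lambda-\lambda^*)\rangle$. This equals $V$ when $\lambda=\mu$. By first-order optimality of $\lambda^*$, it is at most zero when $\lambda\in\mathcal N$.

For $\alpha=\pm1/8$, let $x=\alpha u(\lambda-\lambda^*)+\alpha^2u^2/2$. Then $|x|\le\frac{17}{16}|\alpha u|\le1$, so $e^x\le1+x+x^2$. Consequently
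$$\mathbb E_\lambda e^{\alpha u_{i_s}(Y_s-\lambda^*_{i_s})}\le\langle\pi_se^x\rangle\le\exp\big(\alpha\langle\pi_su(\lambda-\lambda^*)\rangle+2\alpha^2\langle\pi_su^2\rangle\big).$$
By independence and Chernoff's bound, each error probability is at most $e^{-V/16+V/32}\le e^{-\beta}$. ∎

### Proof of Theorem 1(b)

Apply Proposition 3 with $\theta=2\theta^*$, and let $\beta=\log(M/\delta)$. For $k=0,\dots,M-1$, deploy $q_k$ for $\lceil2^{23}\beta\theta_k\rceil$ periods. Then apply Proposition 4 to $w=q_{k+1}-q_k$, using all data so far. Its hypothesis holds by Proposition 3(b). Move to $q_{k+1}$ if the test passes, and otherwise keep $q_k$ forever.

Couple this run with one that follows the whole schedule regardless of the tests. The two agree until the first failure, and Proposition 4 applies to the second run.

In an environment with mean $\lambda$, the first index $k$ with $\tau_\lambda(q_{k+1})<\tau_\lambda(q_k)$, if there is one, is not random. Monotonicity can fail only if that test passes, which has probability at most $e^{-\beta}\le\delta$.

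Under $\mu$, all tests pass with probability at least $1-Me^{-\beta}=1-\delta$. In that case $T_G\le12\cdot2^{23}\theta\beta+M$. The stated bound follows from $M\le4+\log_4\theta^*$ and $\theta^*\ge16$. ∎

### Proof of Corollary 1

The lower bound is Lemma 1, so assume $\rho>0$. Since $|\xi|\le1/2$, the array $\pi=\pi^o(1+g\xi/\rho)$ is a policy for $0\le g\le2\rho$. It satisfies
$$\tau(\pi)=g,\qquad s^2(\pi)=g^2/\rho.\tag{6}$$
For $\theta\ge1/\rho$ and $\lambda\in\Lambda(\theta,0)$, Cauchy–Schwarz gives $|\tau_\lambda(\pi)-g|\le s(\pi)/\sqrt\theta\le g$. Hence
$$F(\theta,0)\ge2\rho\qquad\text{for }\theta\ge1/\rho.\tag{7}$$

For every policy, $|\tau_\lambda(\pi)-\tau(\pi)|\le2\|\lambda-\mu\|_\infty$. Thus $F(\theta,r)=\tau_{\max}$ for $r\ge2/\tau_{\max}$. It follows that $I(\theta)\le1/(\rho\tau_{\max})$ for $\theta\ge1/\rho$. Take $\theta=1/(\rho\tau_{\max})$. ∎

### Proof of Corollary 2

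For the first inequality, assume $\theta=2\theta^*(G)$ is finite and let $0<g\le G$. If $g\ge1/\theta$, Proposition 3(c) with target $g$ gives a policy with $H\le7\theta g^2$. If $g<1/\theta$, then $g\le\rho$ by Lemma 1, and (6) gives a policy with $H\le s^2\le\theta g^2$. Thus $\Theta\le14\theta^*(G)$.

For the second, assume $\Theta<\infty$. Cauchy–Schwarz gives
$$\langle(\pi-\pi^o)u\rangle^2\le H(\pi)\langle(\pi+\pi^o)u^2\rangle.\tag{8}$$
Taking $u=\mu-1/2$ shows that $\Theta\ge8$.

Let $\theta=6\Theta\log(e\Theta)$, $r\ge1$, and $g=\min\{G,r/(2\Theta)\}$. Choose $\pi$ with $\tau(\pi)=g$ and $H(\pi)\le\Theta g^2$. Entrywise,
$$\pi+\pi^o\le3\pi^o+2\big(\sqrt\pi-\sqrt{\pi^o}\big)^2\le3\pi^o+\frac{2(\pi-\pi^o)^2}{\pi+\pi^o}.$$
So for $\mu+u\in\Lambda(\theta,r)$, the right side of (8) is at most
$$\Theta g^2\Big(\frac3\theta+\frac{2\Theta g^2}{r^2}\Big)\le g^2 .$$
Thus $F(\theta,r)\ge\min\{G,\max\{r,1\}/(2\Theta)\}$ for all $r\ge0$. Since $2G\le1$, we obtain $I(\theta)\le2\Theta(1+\log\Theta)\le\theta$. ∎

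### Proof of Corollary 3

Define $F'$, $I'$, and $\theta'$ as in (1) and (2), but with $\lambda$ restricted to $[1/8,7/8]$. Repeat the proof of Proposition 2 with $\lambda'=\mu-u^2/(8\|u\|_\infty)$, which also lies in this range. Now $X_\sigma\le9\ell$, and the conditional second moment of the likelihood ratio increment is
$$1+\Big\langle\pi_s\frac{(\mu-\nu)^2}{\nu(1-\nu)}\Big\rangle\le1+10\langle\pi_su^2\rangle .$$
The proposition therefore holds for $F'$ with $\ell=\log(1/\delta)/180$. The proof of Theorem 1(a) then gives the threshold $\theta'\log(1/\delta)/360$.

It remains to show that $\theta^*\le6\theta'$ when $\theta'$ is finite. The proof of Lemma 1 gives $\theta'\ge1/\rho$, and $F'=F$ for $r\ge8$. For $\theta=2\theta'$, inequality (7) yields
$$I(3\theta)\le I(\theta)\le4/\rho+I'(\theta)\le3\theta .$$
Hence $\theta^*\le3\theta=6\theta'$. ∎

### Proof of Proposition 1

We have $\rho\ge a/16$ and $\tau_{\max}\ge(1-a)(1-p)\Delta\ge9\Delta/16$. Corollary 1 gives the upper bound in (a).

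Let $\lambda$ equal $\mu$, except that the treated mean in the second group is $1/2-\Delta$. If $x_1$ and $x_2$ are the two groups' contributions to $\tau(\pi)$, then $\tau_\lambda(\pi)=x_1-x_2$ and $x_1\le a/4$. Hence
$$F(\theta,r)\le a/2\qquad\text{whenever }4p\Delta^2\theta\le1\text{ and }r\le1/(2\Delta).$$
The condition on $\theta$ holds for every $\theta<1/(a\Delta)$, and then $I(\theta)\ge1/(a\Delta)>\theta$. This proves the lower bound in (a).

For (b), note that $R_s=0$ until the policy changes. Apply Proposition 2 with $r=1$ and $\theta=1/(4p\Delta^2)$, letting $\theta\to\infty$ if $p=0$.

For (c), $\pi^\dagger$ is the unique optimal policy under $\lambda$, so the event has $\mathbb P_\lambda$-probability at most $\delta$. On this event, no unit in the second group is treated before the change is chosen. Its probability is therefore the same under $\mu$. ∎

### Proof of Theorem 2

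Every deployed policy is a convex combination of $\pi^o,c_1,\dots,c_J,\hat c$, so it is feasible. Also, $\pi^{(b)}\ge(\eta/J)c_b$.

*Monotonicity.* Since $S_b$ is convex, some policy in it has a design matrix that is nonsingular on $U_b$. Hence so does $c_b$, and $U_b$ is contained in the range of $\Sigma(\pi^{(b)})$.

Conditional on earlier rounds, the values in step 3 are therefore independent and unbiased for the mean of $(n,t)$. Their second moment is at most $2x_{n,t}$, because $\mathbb EY^2\le2$ for every pair. By Chebyshev's inequality and $\lfloor m/\kappa\rfloor\ge m/(2\kappa)$, each block mean is within $4\sqrt{\kappa x_{n,t}/m}$ of the truth with probability at least $3/4$. By Hoeffding's inequality, the median fails to be so with probability at most $e^{-\kappa/8}$.

A union bound shows that, with probability at least $1-\delta$, every interval contains the true mean. Work on this event from now on. Then $c_1,\dots,c_J$ have nonnegative true improvement. So does $\hat c$, because $\pi^o$ is feasible in its maximization. Every policy change is thus nondecreasing in value.

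*Progress.* First-order optimality of $c_b$ for the log determinant gives $\operatorname{tr}(\Sigma(c_b)^+\Sigma(\pi))\le d$ for all $\pi\in S_b$. Also, $\Sigma(\pi^{(b)})\succeq(\eta/J)\Sigma(c_b)$ implies
$$x_{n,t}\le(J/\eta)\,\phi_{n,t}^\top\Sigma(c_b)^+\phi_{n,t}\qquad\text{for }\phi_{n,t}\in U_b .$$
Therefore, for all $\pi\in S_b$ and $\lambda\in\mathcal C_b$,
$$\langle\pi(\lambda-\mu)^2\rangle\le\epsilon:=\frac{64\kappa Jd}{m\eta}.\tag{9}$$

Apply Proposition 3 with $\theta=\max\{2\theta^*(G),1/G\}$. For a sufficiently large universal $C$, the assumption on $T$ gives $\theta\le T$ and $14\theta\epsilon\le2^{-18}\eta^2$. In particular, $M+1\le J$.

We have $q_0\in S_1$. Suppose $q_0,\dots,q_{b-1}\in S_b$, where $b\le M$. By (9) and Proposition 3(a) and (b), each of the first $b$ steps is nondecreasing under every $\lambda\in\mathcal C_b$. Hence $q_0,\dots,q_b\in S_{b+1}$. By induction, $q_M\in S_{M+1}\subseteq S_J$.

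For $\lambda\in\mathcal C_J$, inequalities (8) and (9) and Proposition 3(c) give
$$|\tau_\lambda(q_M)-G|^2\le14\theta\epsilon G^2\le\eta^2G^2 .$$
Thus $\tau(\hat c)\ge(1-\eta)G$, and $\tau(\hat\pi)\ge(1-\eta)^2G\ge(1-2\eta)G$. ∎

### Proof of Proposition 5

Let $\Pi=\Delta^K$ and $\pi^o=(1-a,a,0,\dots,0)$, with unit-variance Gaussian outcomes. In a reference environment, treatment $0$ has mean $1/2$ and all others have mean $1/4$. Environment $j\in\{2,\dots,K\}$ raises the mean of treatment $j$ to $3/4$. It has $\rho\ge a/32$ and $\tau_{\max}\ge1/4$, so Corollary 1 gives $\theta^*(1/4)\le128/a$.

A policy is harmless in the reference environment exactly when it puts probability at most $a$ outside treatment $0$. In environment $j$, such a policy has improvement at most $a/2<1/8$.

Couple the run in environment $j$ with the reference run until treatment $j$ is first drawn. If $T_{1/8}\le T$ in environment $j$, then the reference run either violates safety or draws treatment $j$ from a harmless policy within $T$ periods. The first event has probability at most $\delta$. The probabilities of the second sum to at most $aT$ over $j$. Averaging over $j$ gives
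$$\frac12\le\delta+\frac{aT}{K-1},$$
so $T\ge(K-1)/(4a)$. ∎
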